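# Coefficient jumps and the sharp GMRES exponent of the edge based additive Schwarz preconditioner for finite volume elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth of the GMRES iteration count is determined for the symmetric and the nonsymmetric edge based Schwarz preconditioners of Marcinkowski, Rahman, Loneland and Valdman, for linear finite volume elements in the plane. We assume quasi-uniform meshes, bounded contrast inside each subdomain, and coercivity of the discrete form on each element. The nonsymmetry, measured by an angle $\theta<\pi/2$, need not be small. Let $L=1+\log(H/h)$. If the jumps between subdomains are quasi-monotone, both variants reduce the residual by a fixed factor in $O(L)$ steps, for every $\theta$. For arbitrary jumps they need $O(L^{\pi/(\pi-\theta)})$ steps. Examples with a growing number of subdomains show that neither exponent can be lowered.

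## 1 Introduction

The finite volume element (FVE) method turns a symmetric elliptic problem into a nonsymmetric linear system. The nonsymmetry is of order $h$ for a smooth coefficient, and can be of order one when the coefficient varies on the scale of the mesh.

For this system, Marcinkowski, Rahman, Loneland and Valdman [9] proposed two additive Schwarz preconditioners built on the edge decomposition of [4]. Following [6], they assumed a piecewise smooth coefficient and a small $h$, and proved estimates which are uniform in the jumps. By the theorem of [8], these give $O(L^4)$ GMRES iterations, where $L=1+\log(H/h)$. For a symmetric discretization the condition number is of order $L^2$, cf. [4, 5], and conjugate gradients need $O(L)$ iterations.

In this paper we ask whether the true order of the iteration count is also independent of the jumps. The answer is no. We assume quasi-uniform meshes, bounded contrast in each subdomain, and an elementwise coercive FVE form with sector angle $\theta$. For both preconditioners, the best exponent $\nu$ in an iteration bound $O(L^\nu)$ that is uniform in the number of subdomains turns out to be

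$$
\nu=1\quad\text{for quasi-monotone jumps},\qquad \nu=\frac{\pi}{\pi-\theta}\quad\text{for arbitrary jumps}.
$$

So neither nonsymmetry nor jumps alone spoil the conjugate gradient exponent, while together they can bring it arbitrarily close to 2.

The closest earlier results concern symmetric preconditioners, with GMRES run in the inner product of the preconditioner. The estimates of Starke [13] and Spillane [11] then give $O(L^2)$ iterations. They can be refined by polynomial approximation on the field of values, cf. Beckermann [3] and Spillane and Szyld [12]. Applied to a sector, that approach already leads to the upper exponent $\pi/(\pi-\theta)$ for the symmetric variant in that inner product. It does not cover nonsymmetric local solvers, whose difficulties are discussed in [1]. The new results here are the exponent 1 for nonsymmetry of order one, the treatment of the nonsymmetric variant, and the lower bounds.

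The exponent 1 comes from the structure of the edge decomposition. Near a crosspoint with quasi-monotone jumps, the gradient of a slowly converging function is locally close to a complex multiple of a real vector field. The skew part of the form vanishes on such fields. The spectrum therefore approaches the origin inside a cusp.

Quasi-monotonicity is due to Dryja, Sarkis and Widlund [7], and the weighted Poincaré inequality we use is of the kind studied in [10]. Resolvent integrals and Faber polynomials are standard tools for GMRES, cf. [3, 15]. Our main example imitates the Hall gyrator of circuit theory, cf. [16].

Sections 2 and 3 describe the problem and its discretization. Section 4 recalls the preconditioners and states the two main results, Theorems 4.1 and 4.2. The first is proved through an abstract framework in Section 5, whose assumptions are verified in Section 6. The second is proved in Section 7.

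We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. Constants may depend on the regularity of the meshes and on $C_1$ and $c_0$ below. They never depend on $h$, $H$, the number of subdomains or the jumps.

## 2 The differential problem

We consider $-\nabla\cdot(A\nabla u)=f$ in a polygon $\Omega$, with $u=0$ on $\partial\Omega$. The subdomains $\Omega_k$ are the triangles or convex quadrilaterals of a conforming, shape regular, quasi-uniform coarse mesh of size $H$. The matrix $A$ is symmetric and piecewise continuous, and

$$
\rho_k|\xi|^2\le \xi^TA\xi\le C_1\rho_k|\xi|^2\quad\text{in }\Omega_k,\qquad \xi\in\mathbb R^2, \tag{2.1}
$$

with arbitrary weights $\rho_k>0$. We put $\rho=\rho_k$ on $\Omega_k$. The analysis uses complex valued functions, so we set

$$
a(u,v)=\int_\Omega A\nabla u\cdot\nabla\bar v,\qquad \|u\|_a^2=a(u,u).
$$

A subscript $D$ restricts the integration to a set $D$.

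**Definition 2.1.** A *chain* at a coarse vertex $x$ is a sequence of subdomains with nondecreasing weights, in which consecutive members share an edge ending at $x$. The weights are *quasi-monotone* if the following hold.

- At each interior vertex $x$, all subdomains at $x$ have chains leading to one subdomain $\Omega_{k(x)}$.
- At each Dirichlet vertex $x$, every subdomain at $x$ has a chain leading to a subdomain with a Dirichlet edge ending at $x$.

The condition always holds at an interior vertex where three subdomains meet. It fails for a checkerboard.

## 3 The discrete problem

Let $T_h$ be a shape regular, quasi-uniform triangulation of size $h$ which refines the coarse mesh. Let $V_h\subset H^1_0(\Omega)$ be its linear finite element space and $I_h$ the nodal interpolant.

We use the Donald dual mesh, whose edges are assumed to meet the discontinuities of $A$ in finitely many points. In a triangle $\tau$ with vertices $x_i$, let $s_{ij}$ join the centroid to the midpoint of $x_ix_j$. Let $n_{ij}$ be its unit normal pointing towards the control volume of $x_j$. Collecting the fluxes through each $s_{ij}$ gives the FVE form

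$$
a_h(u,v)=\int_\Omega A_h\nabla u\cdot\nabla\bar v,\qquad 
A_h|_\tau=\frac1{|\tau|}\sum_{i<j}(x_j-x_i)\int_{s_{ij}}n_{ij}^TA\,ds . \tag{3.1}
$$

The matrix $A_h$ is real, and $|A_h|\lesssim\rho$. The formula reproduces constant matrices, cf. [2]. We assume throughout that

$$
\xi^TA_h\xi\ge c_0\rho|\xi|^2,\qquad \xi\in\mathbb R^2 . \tag{3.2}
$$

This holds, for example, if the oscillation of $A$ on each element is at most a small fixed multiple of $\rho$.

The *angle* of the discretization is the least $\theta$ such that $|\arg(A_h\xi\cdot\bar\xi)|\le\theta$ on all elements and for all $0\ne\xi\in\mathbb C^2$. By (3.2), $\theta\le\theta_0$ for a constant $\theta_0<\pi/2$. The next lemma shows that every angle occurs.

**Lemma 3.1.** *Let $B$ be a real matrix with positive definite symmetric part. There is a symmetric, piecewise constant $A$ on $\tau$ with $A_h|_\tau=B$. It depends continuously on $B$, and its eigenvalues have positive bounds depending only on the norm and the ellipticity constant of $B$.*

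**Proof.** On the triangle spanned by $x_i$, $x_j$ and the centroid, put $n=n_{ij}$, $w=B^Tn$ and $A=ww^T/(w\cdot n)+I-nn^T$. Since $w\cdot n>0$, this matrix is positive definite. Also $n^TA=n^TB$, so (3.1) returns $B$. The bounds follow by compactness. $\Box$

## 4 The edge based ASM method

We recall the method of [9]. Discrete harmonic functions are defined with respect to $a$, subdomain by subdomain. There are three kinds of subspaces.

- The coarse space $V_0$ consists of the discrete harmonic functions that are linear on each coarse edge.
- The edge space $V_e$ consists of the discrete harmonic functions that vanish on all coarse edges other than $e$.
- The interior space $V_k$ consists of the functions that vanish outside $\Omega_k$.

Their sum is direct. We write $u=\sum_iu_i=u_0+\sum_eu_e+\sum_ku_k$.

### 4.1 The two preconditioners

Define $T_iu,S_iu\in V_i$ by

$$
a(T_iu,v)=a_h(u,v),\qquad a_h(S_iu,v)=a_h(u,v)\qquad\forall v\in V_i .
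$$

The symmetric variant is $T=\sum_iT_i$, and the nonsymmetric variant is $S=\sum_iS_i$. With

$$
m(u,v)=\sum_ia(u_i,v_i),\qquad m_h(u,v)=\sum_ia_h(u_i,v_i),
$$

both are of the form

$$
b(Pu,v)=a_h(u,v)\quad\forall v\in V_h,\qquad (P,b)=(T,m)\ \text{ or }\ (S,m_h). \tag{4.1}
$$

As in [9], GMRES is applied to the preconditioned system in the inner product $a$, without restarts. Its residuals are denoted by $\mathbf r_n$.

### 4.2 Convergence estimates

**Theorem 4.1.** *Assume (2.1) and (3.2). For $P=T$ and for $P=S$,*

$$
\|\mathbf r_n\|_a\le C\exp(-cn/L^{\nu})\,\|\mathbf r_0\|_a .
$$

*Here $\nu=1$ if the weights are quasi-monotone, and $\nu=\pi/(\pi-\theta)$ for arbitrary weights.*

This follows from Theorem 5.1, Lemma 6.2, and Propositions 6.1 and 6.2.

**Corollary 4.1.** *Assume (2.1) and $|\nabla A|\le C_\Omega\rho_k$ in each $\Omega_k$. For small $h$, Theorem 4.1 holds with $\nu=1$ for arbitrary weights. The constants and the bound on $h$ depend also on $C_\Omega$ and $\operatorname{diam}\Omega$.*

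**Proof.** We have $|A_h-A|\lesssim h\rho$. Hence (3.2) holds, $\theta\lesssim h$, and $L^{\theta/(\pi-\theta)}\lesssim1$. $\Box$

The corollary covers the coefficients of [9]. It agrees with the counts 13, 18, 23, 27, 31 reported in Table 2 there for $H=1/8$ and $H/h=2,4,\dots,32$.

**Theorem 4.2.** *Let $\Omega$ be the unit square, with square subdomains and a uniform triangulation, and let $P$ be $T$ or $S$.*

*(a) Let $0<\theta_1<\pi/2$ and $\nu<\pi/(\pi-\theta_1)$. There are constants $C_1,c_0,c>0$ with the following property. For every large integer $H/h$ one can choose $H$, a coefficient satisfying (2.1) and (3.2) with angle at most $\theta_1$, and a real $\mathbf r_0\neq0$, such that*

$$
\|\mathbf r_n\|_a\ge\tfrac12\|\mathbf r_0\|_a\qquad\text{for all } n\le cL^\nu .
$$

*(b) The same holds with $\nu=1$, with quasi-monotone weights and angle $0$.*

The slowdown in (a) is caused by the jumps. If the coefficient there is divided by $\rho_k$ on each $\Omega_k$, Theorem 4.1 gives $O(L)$ iterations again.

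## 5 The abstract framework

Let $a$ and $m$ be inner products, and $a_h$ and $b$ bilinear forms, on a finite dimensional real space. We extend them sesquilinearly to its complexification and define $P$ by (4.1). We make two assumptions.

**(A1)** $\|u\|_a\lesssim\|u\|_m\lesssim L\|u\|_a$. The form $a_h$ is bounded and coercive in $\|\cdot\|_a$, and $b$ is bounded and coercive in $\|\cdot\|_m$. The arguments of $a_h(u,u)$ and $b(u,u)$ lie in $[-\theta,\theta]$, where $\theta\le\theta_0<\pi/2$.

**(A2)** $|\operatorname{Im}b(u,u)|\lesssim\|u\|_a^{1/8}\|u\|_m^{15/8}$.

A third assumption is optional.

**(A3)** For every $u$ and every integer $R\ge1$ there is a $v$ with $\|v\|_a\lesssim\|u\|_a$, $\|v\|_m\lesssim R\|u\|_a$ and

$$
|\operatorname{Im}a_h(u,u)|^2\lesssim\|u\|_a^2\left(|a_h(u,v)|+R^{-1}\|u\|_a^2\right).
$$

Put $\vartheta=0$ if (A3) is assumed, and $\vartheta=\theta$ otherwise.

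**Theorem 5.1.** *GMRES for $P$ in the inner product $a$ satisfies*
$$\|\mathbf r_n\|_a\lesssim\exp\big(-cnL^{-\pi/(\pi-\vartheta)}\big)\|\mathbf r_0\|_a.$$

The proof needs an inf-sup estimate. For $z\ne0$ we write $s=|z|$ and define

$$
a_z=a_h-zb,\qquad \|u\|_z^2=\|u\|_a^2+s\|u\|_m^2,\qquad 
\beta(z)=\inf_u\sup_v\frac{|a_z(u,v)|}{\|u\|_z\|v\|_z}.
$$

**Lemma 5.1.** *Let $\gamma=1/16$. There are constants $C_2$ and $s_1\ge1$ such that $\beta(z)\gtrsim1$ for $s\ge s_1$, and*

$$
\beta(z)\gtrsim(|\arg z|-\omega(s))^2\quad\text{if }\ |\arg z|\ge\omega(s):=\min\{2\theta_0,\ \vartheta+C_2s^\gamma\}.
$$

**Proof.** Let $u$ attain the infimum, with $\|u\|_z=1$. We may assume that $\beta=\beta(z)$ is below a small constant. Put $\alpha=a_h(u,u)$ and $\mu=b(u,u)$. Then $|\alpha|+s|\mu|\simeq1$ and $|\alpha-z\mu|\le\beta$. Hence $\|u\|_a^2\simeq s\|u\|_m^2\simeq1$. By (A1) this forces $s\lesssim1$, which proves the first claim. It also gives

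$$
|\arg z|\le|\arg\alpha|+|\arg\mu|+C\beta .
$$

Both arguments on the right are at most $\theta$, and $|\arg\mu|\lesssim s^{1/16}$ by (A2).

If (A3) holds, use it with $R=\lceil s^{-1/4}\rceil$. Then $\|v\|_z\lesssim1$ and

$$
|a_h(u,v)|\lesssim\beta+s\|u\|_m\|v\|_m\lesssim\beta+s^{1/4},
$$

so that $|\arg\alpha|\lesssim\beta^{1/2}+s^{1/8}$. In either case $|\arg z|\le\omega(s)+C\beta^{1/2}$. $\Box$

**Proof of Theorem 5.1.** All operator norms refer to $\|\cdot\|_a$.

*Step 1: the resolvent.* If $(P-z)w=Pf$, then $a_z(w,v)=a_h(f,v)$ for all $v$, so $\|w\|_a\lesssim\beta(z)^{-1}\|f\|_a$. Since $w=f+z(P-z)^{-1}f$,

$$
\|(P-z)^{-1}\|\lesssim (s\beta(z))^{-1}.
$$

If $Pu=f$, then $\|u\|_a^2\lesssim|b(f,u)|\lesssim L^2\|f\|_a\|u\|_a$. Thus $\|P^{-1}\|\lesssim L^2$. For $\delta=c_1L^{-2}$ with $c_1$ small, a Neumann series gives $\|(P-z)^{-1}\|\le1/\delta$ when $s\le\delta$.

Let $c_2=\min\{\gamma/16,\ \pi/2-\theta_0\}$ and

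$$
\mathcal K=\{z:\ \delta\le s\le s_1,\ \ |\arg z|\le\omega(s)+c_2(\delta/s)^\gamma\}.
$$

This is a closed Jordan region which does not contain $0$. By Lemma 5.1, the spectrum of $P$ lies in its interior, and

$$
\|(P-z)^{-1}\|\lesssim s^{-1}(s/\delta)^{2\gamma}\qquad\text{on }\partial\mathcal K. \tag{5.1}
$$

*Step 2: the polynomial.* Let $\Phi$ map the exterior of $\mathcal K$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Put

$$
F(z)=\Phi(z)^{n+1}\frac{\delta}{2\delta-z},
$$

and let $p$ be the polynomial part of $F$ at infinity. It has degree $n$. The point $2\delta$ lies inside $\mathcal K$, at distance $\gtrsim\delta$ from $\partial\mathcal K$, so $|F|\lesssim\delta/s$ on $\partial\mathcal K$. The function $F-p$ is analytic outside $\mathcal K$ and vanishes at infinity. Cauchy's formula therefore gives

$$
p(P)=\frac1{2\pi i}\oint_{\partial\mathcal K}F(z)(z-P)^{-1}dz,\qquad 
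p(0)=F(0)+\frac1{2\pi i}\oint_{\partial\mathcal K}F(z)\frac{dz}z .
$$

On the two sides of $\mathcal K$ we have $|dz|\lesssim ds$. By (5.1), both integrals are bounded by a constant. Hence $\|p(P)\|\lesssim1$ and $|p(0)|\ge\frac12|\Phi(0)|^{n+1}-C$. Since the GMRES residuals do not increase,

$$
\|\mathbf r_n\|_a\lesssim e^{-nG(0)}\|\mathbf r_0\|_a,\qquad G=\log|\Phi| .
$$

For real data one takes the real parts of the coefficients of $p/p(0)$.

*Step 3: a lower bound for $G(0)$.* Let $\lambda=\pi/(2\pi-2\vartheta)\in[\frac12,1)$. It remains to show that $G(0)\gtrsim\delta^\lambda$. Fix $s_0\le s_1/2$ with $C_2s_0^\gamma\le\gamma/16$. On $\{\delta<s<s_0\}\setminus\mathcal K$ we compare $G$ with the harmonic function

$$
\psi(z)=\operatorname{Re}\left[(-z)^\lambda+B(-z)^{\lambda+\gamma}-B\delta^\gamma(-z)^{\lambda-\gamma}\right].
$$

With $\phi=\pi-|\arg z|$ and $\eta=|\arg z|-\vartheta\ge0$,

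$$
s^{-\lambda}\psi=\sin(\lambda\eta)-Bs^\gamma\sin(\gamma\phi-\lambda\eta)-B(\delta/s)^\gamma\cos((\lambda-\gamma)\phi).
$$

The cosine is at least $\sin(\gamma\pi/2)\ge\gamma$. If $\eta\le\gamma/4$, then also $\sin(\gamma\phi-\lambda\eta)\ge\gamma$, and so

$$
s^{-\lambda}\psi\le\eta-B\gamma\left(s^\gamma+(\delta/s)^\gamma\right).
$$

On the sides of $\mathcal K$ with $s\le s_0$ we have $\eta\le C_2s^\gamma+c_2(\delta/s)^\gamma\le\gamma/8$. For a large constant $B\ge2/\gamma$, it follows that $\psi\le0$ on these sides and on the part $\eta\le\gamma/4$ of the arc $s=s_0$. If $c_1$ is so small that $B\delta^\gamma\le1$, then $\psi\le0$ on the arc $s=\delta$ as well.

The rest of the arc $s=s_0$ and the ray $(-\infty,-s_0]$ are at distance $\gtrsim1$ from $\mathcal K$. Since $G\ge\log(s/s_1)$, Harnack's inequality gives $G\gtrsim1$ there. By the maximum principle, $\psi\lesssim G$.

At $z=-(2B)^{1/\gamma}\delta$, which lies in the region if $c_1$ is small, we have $\psi\gtrsim\delta^\lambda$. The segment from this point to $0$ is at distance $\gtrsim\delta$ from $\mathcal K$. Harnack's inequality along it gives $G(0)\gtrsim\delta^\lambda\simeq L^{-\pi/(\pi-\vartheta)}$. $\Box$

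## 6 Technical tools

We now verify (A1) and (A2) for arbitrary weights, and (A3) for quasi-monotone weights. The arguments are local. They also apply when the Dirichlet condition is imposed only on a nonempty union of coarse edges, with all other edges and vertices treated as interior ones. Section 7 uses this.

We scale so that $H=1$. Let $r$ be the distance to the nearest coarse vertex, and set

$$
\|w\|_{*,D}^2=\int_D\rho\left(|\nabla w|^2+r^{-2}|w|^2\right).
$$

For a coarse vertex $x$, let $B_x$ be the part of $\Omega$ within distance $r_*\simeq1$ of $x$. Here $r_*$ is so small that the $B_x$ are well separated unions of sectors.

We divide $B_x$ into the rings $Z_i=\{2^{-i-1}r_*<r<2^{-i}r_*\}$, $0\le i\le M$, and the remaining inner part $Z_{M+1}$. The index $M$ is the largest with $2^{-M}r_*\ge100h$. We assume $M\ge1$, so that $M\simeq L$. Otherwise $L\simeq1$, the norms $\|\cdot\|_a$ and $\|\cdot\|_m$ are equivalent, and (A1)–(A3) are immediate.

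We use three standard facts, cf. [14].

**(F1)** Let $w$ be linear on $\tau$. Let $\chi$ take values in the real-linear maps of $\mathbb C$, with $|\chi|\lesssim1$ and $|\nabla\chi|\lesssim1/(r+h)$. Then $\|I_h(\chi w)\|_{*,\tau}\lesssim\|w\|_{*,\tau}$. This follows by freezing $\chi$ at a point and using an inverse inequality.

**(F2)** If $w$ vanishes on one of the two edges at each vertex of $\Omega_k$, then $\|w\|_{*,D}\lesssim\|w\|_{a,D}$ for $D=\Omega_k$ and $D=Z_i\cap\Omega_k$. Near the vertices this is Friedrichs' inequality on circular arcs.

**(F3)** For each edge $e$ of $\Omega_k$ there is a cutoff $0\le\zeta_e\le1$ with $|\nabla\zeta_e|\lesssim1/(r+h)$. It equals 1 at the interior nodes of $e$ and 0 at the other boundary nodes. At the ends $x$ of $e$, it can be taken linear in the polar angle in $B_x\cap\{r\ge h\}$.

For a finite element function $u$, let $g_i$ be its mean on $Z_i\cap\Omega_{k(x)}$ if $i\le M$, and let $g_{M+1}=u(x)$.

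**Lemma 6.1.** *Let $W\ne Z_{M+1}$ be a union of $q$ consecutive sets $Z_i$, of which $Z_l$ is the innermost. At an interior vertex with quasi-monotone weights,*

$$
\|u-g_l\|_{*,W}\lesssim q\,\|u\|_{a,W}.
$$

*For arbitrary weights, the same holds on $W\cap\Omega_k$ at every vertex of $\Omega_k$, with the means taken in $\Omega_k$. At a Dirichlet vertex with quasi-monotone weights, $\|u\|_{*,B_x}\lesssim\|u\|_{a,B_x}$.*

**Proof.** For $i\le M$, apply Poincaré's inequality on the part of $Z_i$ covered by a chain from $\Omega_k$ to $\Omega_{k(x)}$. All weights on the chain are at least $\rho_k$. Summing over $k$ gives $\|u-g_i\|_{*,Z_i}\lesssim\|u\|_{a,Z_i}$.

The set $Z_{M+1}$ meets a bounded number of elements, so $\|u-u(x)\|_{*,Z_{M+1}}\lesssim\|u\|_{a,Z_M\cup Z_{M+1}}$. In the same two ways,

$$
\rho_{k(x)}|g_i-g_{i+1}|^2\lesssim\|u\|^2_{a,Z_i\cup Z_{i+1}},\qquad 0\le i\le M. \tag{6.1}
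$$

Thus $\rho_{k(x)}|g_i-g_l|^2\lesssim q\|u\|_{a,W}^2$ for $Z_i\subset W$. Summing over the rings proves the first two claims. The last is Friedrichs' inequality on arcs along the chains. $\Box$

Let $\|u\|_{m,k}^2=\sum_i\|u_i\|_{a,\Omega_k}^2$.

**Lemma 6.2.** *For arbitrary weights,*

$$
\|u\|_{m,k}^2\simeq\|u\|_{a,\Omega_k}^2+\sum_{x}\|u-u(x)\|^2_{*,B_x\cap\Omega_k},
$$

*where the sum is over the vertices of $\Omega_k$. Moreover, (A1) holds.*

**Proof.** Denote the right side by $E^2$, and let $d$ be the largest difference between vertex values of $u$. Choose a finite element function $y$ with $y=u_0$ on $\partial\Omega_k$ and $|\nabla y|\lesssim d$. Poincaré's inequality gives

$$
E^2\simeq\|u-y\|^2_{*,\Omega_k}+\rho_kd^2 .
$$

By the trace theorem, $\rho_kd^2\lesssim\|u_0\|^2_{a,\Omega_k}$. Each term of $u-y=(u_0-y)+\sum_eu_e+u_k$ satisfies (F2). Hence $E\lesssim\|u\|_{m,k}$.

Conversely, the energies of $u_0$, $u_e$ and $u_k$ on $\Omega_k$ are at most those of $y$, $I_h(\zeta_e(u-y))$ and $u$, respectively. By (F1), $\|u\|_{m,k}\lesssim E$.

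Lemma 6.1 with $W=B_x$ now gives $\|u\|_m\lesssim L\|u\|_a$. The rest of (A1) follows from Section 3. $\Box$

We call a map $\Pi$ of $\mathbb C=\mathbb R^2$ *admissible* if it is the identity or the orthogonal projection onto a line through $0$. It acts on gradients componentwise. Every complex number is annihilated by some admissible map.

**Lemma 6.3.** *Let $Z\subset D$. Suppose that $\|y\|^2_{a,Z}\le R^{-1}\|y\|^2_{a,D}$ and $\|v\|_{a,Z}\lesssim\|y\|_{a,Z}$. Suppose also that $\nabla v=\Pi\nabla y$ in $D\setminus Z$, with $\Pi$ admissible at each point. If $\tilde a$ is either $a_D$ or $a_{h,D}$, then*

$$
|\operatorname{Im}a_{h,D}(y,y)|^2\lesssim\|y\|^2_{a,D}\left(|\tilde a(y,v)|+R^{-1}\|y\|^2_{a,D}\right).
$$

**Proof.** For $\xi\in\mathbb C^2$, and $\tilde A$ equal to $A$ or $A_h$,

$$
|\operatorname{Im}(A_h\xi\cdot\bar\xi)|\lesssim\rho|\xi||\Pi\xi|,\qquad 
\operatorname{Re}(\tilde A\xi\cdot\overline{\Pi\xi})\gtrsim\rho|\Pi\xi|^2 .
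$$

Both are clear for the identity. Otherwise a rotation of $\mathbb C$ reduces them to the case $\Pi=\operatorname{Re}$, where they hold because the matrices are real.

Put $X=\int_{D\setminus Z}\rho|\Pi\nabla y|^2$. The first inequality gives $|\operatorname{Im}a_{h,D}(y,y)|^2\lesssim\|y\|_{a,D}^2(X+\|y\|_{a,Z}^2)$. The second gives $X\lesssim|\tilde a(y,v)|+\|y\|^2_{a,Z}$. $\Box$

Both propositions below use the following *windows*. Let a function $y$ and an integer $1\le R\le M$ be given. At a vertex $x$, choose a residue class $i_1<\dots<i_J$ modulo $R$ in $\{0,\dots,M\}$ whose rings carry at most the fraction $1/R$ of the energy of $y$ in $B_x$. We call these rings the *cuts*.

Let $\chi_0+\dots+\chi_J=1$ be a radial partition of unity on $B_x$ which passes from $\chi_{j-1}$ to $\chi_j$ in the middle third of $Z_{i_j}$, with $|\nabla\chi_j|\lesssim1/r$. Put $i_0=0$ and $i_{J+1}=M+1$. Then $\chi_j$ is supported in the window $W_j=Z_{i_j}\cup\dots\cup Z_{i_{j+1}}$, which has at most $R+1$ members.

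**Proposition 6.1.** *For quasi-monotone weights, (A3) holds.*

**Proof.** If $R>M$, take $v=u$. Otherwise form the windows for $y=u$ at each interior vertex $x$, and put $d_j=g_{i_j}$ for $1\le j\le J+1$. Let $\Pi_0$ be the identity. For $j\ge1$ choose an admissible $\Pi_j$ with

$$
\Pi_j(d_{j+1}-d_j)=0 .
$$

In $B_x$ define

$$
v=d_1+I_h\sum_{j=0}^J\chi_j\,\Pi_j(u-d_{j+1}),
$$

and put $v=u$ elsewhere. Then $v=u$ outside the first cut, so $v\in V_h$. Also $v(x)=d_1$, since $d_{J+1}=u(x)$.

Away from the cuts, $\nabla v=\Pi_j\nabla u$ for some $j$. On the cut $Z_{i_j}$, the choice of $\Pi_j$ gives

$$
v=d_1+I_h\big[(\chi_{j-1}\Pi_{j-1}+\chi_j\Pi_j)(u-d_j)\big].
$$

By (F1) and Lemma 6.1 with $q=1$, we get $\|v\|_{a,Z_{i_j}}\lesssim\|u\|_{a,Z_{i_j}}$. So $\|v\|_a\lesssim\|u\|_a$, and Lemma 6.3 with $D=\Omega$ and $\tilde a=a_h$ gives the main inequality of (A3).

Finally, (F1) and Lemma 6.1 on each window give $\|v-v(x)\|_{*,B_x}\lesssim R\|u\|_{a,B_x}$. At a Dirichlet vertex this bound holds by the last part of Lemma 6.1. Lemma 6.2 yields $\|v\|_m\lesssim R\|u\|_a$. $\Box$

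**Proposition 6.2.** *For arbitrary weights, (A2) holds.*

**Proof.** Only $b=m_h$ needs a proof. Put $\epsilon=\|u\|_a/\|u\|_m$ and $E_k^2=\|u\|_{a,\Omega_k}\|u\|_{m,k}$. Then $\sum_kE_k^2\le\epsilon\|u\|_m^2$.

*Coarse and interior components.* At a vertex $x$ of $\Omega_k$, let $q_i=g_i-u(x)$, with the means taken in $\Omega_k$. Since $q_{M+1}=0$,

$$
|q_0|^2\le2\Big(\sum_i|q_i|^2\Big)^{1/2}\Big(\sum_i|q_i-q_{i+1}|^2\Big)^{1/2}\lesssim E_k^2/\rho_k,
$$

by Lemma 6.2 and (6.1). Thus every vertex value of $u$ is within $CE_k\rho_k^{-1/2}$ of the mean of $u$ on $\Omega_k$. With $w=u-u_0$, it follows that

$$
\|u_0\|^2_{a,\Omega_k}+\rho_k\|w\|^2_{H^1(\Omega_k)}\lesssim E_k^2 . \tag{6.2}
$$

Also $\|u_k\|_a\le\|u\|_{a,\Omega_k}$. These components therefore contribute $O(\epsilon\|u\|_m^2)$ to $m_h(u,u)$.

*Edge components.* Let $y=u_e|_{\Omega_k}$, and form the windows for $y$ at all vertices of $\Omega_k$. Let $d_j=g_{i_j}$ now refer to $w$, so that $d_{J+1}=0$. Let $\Pi_0$ be the identity, and for $j\ge1$ choose an admissible $\Pi_j$ with $\Pi_jd_{j+1}=0$. Put $\Pi=\sum_j\chi_j\Pi_j$ in each $B_x$, and let $\Pi$ be the identity elsewhere. Define

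$$
v=I_h(\Pi y),\qquad v'=I_h(\zeta_e\Pi w).
$$

For $j\ge1$ we have $\Pi_jw=\Pi_j(w-d_{j+1})$, to which Lemma 6.1 applies. On $W_0$ we use Lemma 6.1 together with $\rho_k|d_1|^2\lesssim RE_k^2$, which follows from (6.1) and (6.2). Then (F1) gives $\|v'\|_{a,\Omega_k}\lesssim RE_k$.

The functions $v$ and $v'$ agree on $\partial\Omega_k$, and $y$ is discrete harmonic. Hence

$$
|a_{\Omega_k}(y,v)|=|a_{\Omega_k}(y,v')|\lesssim RE_k\|y\|_{a,\Omega_k}.
$$

By (F1) and (F2), Lemma 6.3 applies to $y$ and $v$ with $D=\Omega_k$ and $\tilde a=a_{\Omega_k}$. Summing over $k$ and $e$ with the Cauchy–Schwarz inequality, we obtain

$$
\sum_e|\operatorname{Im}a_h(u_e,u_e)|\lesssim\left(R\epsilon^{1/2}+R^{-1}\right)^{1/2}\|u\|_m^2 .
$$

Since $L^{-1}\lesssim\epsilon\lesssim1$, we may take $R\simeq\epsilon^{-1/4}$, and (A2) follows. $\Box$

## 7 Examples

This section proves Theorem 4.2. We build small groups of subdomains, each of which produces one prescribed eigenvalue, and then place many of them side by side. We keep the scaling $H=1$.

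### 7.1 From eigenvalues to iteration counts

We use three kinds of squares: *conductors* with $A=\varepsilon^{-1}I$, *insulators* with $A=\varepsilon I$, and *active* squares, on which $A$ does not depend on $\varepsilon$. Every conductor will share an edge with $\partial\Omega$ or with an active square.

The *reduced space* consists of the restrictions to the active squares of those $u\in V_h$ that are constant on each conductor. The *reduced operator* $\widehat P$ is defined on it by (4.1), with all integrals restricted to the active squares. In our layouts the restricted energy is a norm.

A *cell* is a group of active squares and conductors which is separated from all other such groups by insulators. The reduced operator is the orthogonal direct sum of the reduced operators of the cells.

**Lemma 7.1.** *Fix $0\le\theta'<\pi/2$ and $C_3,s_*>0$, and let $L$ be large. Suppose that every point of*

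$$
\Sigma=\{se^{i\theta'}:\ C_3L^{-2}\le s\le s_*\}
$$

*is an eigenvalue of some cell. Then there are a finite collection of such cells, an arbitrarily small $\varepsilon>0$ and a real $\mathbf r_0\ne0$ with $\|\mathbf r_n\|_a\ge\frac12\|\mathbf r_0\|_a$ for all $n\le cL^{\pi/(\pi-\theta')}$.*

**Proof.** Let $\lambda=\pi/(2\pi-2\theta')$ and $n=\lfloor cL^{2\lambda}\rfloor$. Let $\mathcal P$ be the set of real polynomials of degree at most $n$ with $p(0)=1$.

*Polynomials.* For $p\in\mathcal P$, let $\mu\ge1$ be the maximum of $|p|$ on the segments $e^{\pm i\theta'}[0,s_*]$. Chebyshev's growth estimate gives $|p|\le\mu C^n$ in the disc $|z|\le s_*$. The segments cut this disc into sectors of opening at most $\pi/\lambda$. In each of them the circular arc has harmonic measure $\lesssim|z|^\lambda$, so

$$
\log(|p(z)|/\mu)\lesssim n|z|^\lambda .
$$

Cauchy's estimate gives $|p'|\lesssim\mu n^{1/\lambda}$ for $|z|\le\frac12s_*n^{-1/\lambda}$. If $c$ is small, $p$ varies by at most $\mu/10$ in the disc $|z|\le C_3L^{-2}$. Hence $\max_\Sigma|p|\ge0.9$.

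By Markov's inequality, there is a finite set $\{z_j\}\subset\Sigma$ with $\max_j|p(z_j)|\ge0.8$ for all $p\in\mathcal P$. By the minimax theorem, there are weights $w_j\ge0$ with sum 1 such that $\sum_jw_j|p(z_j)|^2\ge0.64$ for all $p\in\mathcal P$.

*The reduced problem.* For each $j$ take two copies of a cell with eigenvalue $z_j$ and normalized eigenvector $y_j$. Let $\hat{\mathbf r}$ equal $\sqrt{w_j}\operatorname{Re}y_j$ on one copy and $\sqrt{w_j}\operatorname{Im}y_j$ on the other. Then $\|\hat{\mathbf r}\|_a=1$ and

$$
\|p(\widehat P)\hat{\mathbf r}\|_a^2=\sum_jw_j|p(z_j)|^2\ge0.64,\qquad p\in\mathcal P .
$$

Since $\widehat P$ is invertible, this also shows that $\widehat P\hat{\mathbf r},\dots,\widehat P^n\hat{\mathbf r}$ are linearly independent.

*The limit $\varepsilon\to0$.* The meshes are now fixed. The subspaces of Section 4 do not depend on $\varepsilon$. The contribution of one square to $a_h$ or $b$ vanishes when either argument is constant on it, and is coercive modulo constants.

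Write $V_h=X_0\oplus X_1\oplus X_2$. Here $X_2$ consists of the functions vanishing on all conductors and active squares, and $X_1\oplus X_2$ of those that are constant on each conductor. Thus $X_1$ is a copy of the reduced space.

Multiply (4.1) by $\varepsilon$, $1$ and $\varepsilon^{-1}$ for test functions in $X_0$, $X_1$ and $X_2$, respectively. Up to $O(\varepsilon)$, both matrices become block lower triangular and independent of $\varepsilon$, with invertible diagonal blocks. Therefore $P=P_0+O(\varepsilon)$, where $P_0$ is block lower triangular with middle block $\widehat P$.

Let $\mathbf r_0\in X_1$ represent $\hat{\mathbf r}$. The $X_0$-component of $P^j\mathbf r_0$ is $O(\varepsilon)$. So the conductors, like the insulators, contribute $O(\varepsilon)$ to the energy of $P^j\mathbf r_0$. The Gram matrix of $\mathbf r_0,\dots,P^n\mathbf r_0$ therefore converges to the reduced one. By the linear independence above, the $n$-th GMRES residual norm converges as well. $\Box$

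### 7.2 Arbitrary jumps

Choose $\theta'\in(0,\theta_1)$ with $\pi/(\pi-\theta')\ge\nu$, and let $z=se^{i\theta'}$. A cell occupies the four lowest rows of squares, away from the lateral boundary. For an integer $N$ to be fixed, it consists of the following squares.

| Row | Columns | Squares |
|---|---|---|
| 4 | $2,3,\dots,2N$ | active, forming the *plate* |
| 3 | $2,4,\dots,2N$ | conductors |
| 2 | $2,4,\dots,2N$ | active, called *electrodes* |
| 1 | $1,3,\dots,2N+1$ | conductors touching $\partial\Omega$ |

All other squares are insulators, so rows 1 and 2 form a checkerboard. We call the top edges of the conductors in row 3 the *contacts*. A reduced function vanishes at the two lower corners of each electrode. It takes one constant value $U_j$ on the top edge of electrode $j$ and on contact $j$.

We eliminate all unknowns except $U\in\mathbb C^N$ from the form $a_z$. The Schur complement of an electrode is a number $\Lambda(z)$, and that of the plate is an $N\times N$ matrix $Y_h(z)$. The next two proofs show that they exist.

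**Lemma 7.2.** *For each $\epsilon>0$ there are $K,C_3,s_*$ with the following property. For large $L$ and $C_3L^{-2}\le s\le s_*$, some elementwise constant scalar coefficient on the electrode, with values in $[1,K]$, gives $\Lambda(z)\ne0$ and $|\arg(-\Lambda(z))-\theta'|<\epsilon$.*

**Proof.** Constants in this proof may depend on $\theta'$, but not on $K$. Put $t=\log(r_*/r)$ in the sets $B_x$ of the two lower corners, and $t=0$ elsewhere. Let

$$
\ell=(Ks)^{-1/2},\qquad \ell'=s^{-1/2},\qquad \eta^2=K^{-1/2}+(Ks)^{1/2}.
$$

We make $\eta$ small by choosing $K$ large and then $s_*$ small. We take $C_3$ so large that $2\ell'\le L/2$.

Let $A=I$ on the elements contained in $\{t>\ell\}$, and $A=KI$ on the others. On the electrode we then have $a_h=a$ and $b=m$. Let $V^\circ$ be the finite element functions that vanish on the top edge and at the lower corners. Let $\phi$ interpolate the function of $t$ which is 1 for $t\le\ell'$, is 0 for $t\ge2\ell'$, and is linear in between. Put $\mu=\|\phi\|_m^2$.

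The coarse component of $\phi$ has the boundary values of the height $x_2\in[0,1]$, so its energy is $O(K)$. The interior component has energy at most $\|\phi\|_a^2\lesssim1/\ell'$. The energy of $\phi_e$ is at most that of $I_h(\zeta_e(\phi-x_2))$. Four edge ends lie at the lower corners. At each of them $\zeta_e$ has Dirichlet integral $2/\pi$ per unit of $t$, and interpolation changes its gradient by $O(h/r^2)$. Using (F1) on $\{t>\ell+1\}$, we get

$$
\mu\le\tfrac8\pi K\ell+C(K+\ell').
$$

Now let $v''\in V^\circ$ vanish on $\{t\le\ell\}$. At each of the four edge ends, the edge component of $\phi+v''$ passes from $1-O(r)$ to $0$ along every quarter circle with $0<t<\ell$. The Cauchy–Schwarz inequality on these arcs gives

$$
\|\phi+v''\|_m^2\ge\tfrac8\pi K\ell-CK .
$$

Thus $\mu\simeq K\ell$ and $\|\phi+v''\|_m^2\ge(1-C\eta^2)\mu$. Applying this to all multiples of $v''$, we find

$$
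|m(\phi,v'')|\lesssim\eta\sqrt\mu\,\|v''\|_m . \tag{7.1}
$$

Split any $v\in V^\circ$ as $v'+v''$ with $v'=I_h(\chi v)$, where $\chi(t)$ falls from 1 to 0 on $[\ell+1,\ell+2]$. Then $v''$ is as above. The function $v'$ has no coarse component. By (F1), (F3) and integration along rays,

$$
\|v'\|_m^2\lesssim K\int_{t<\ell+3}\left(|\nabla v|^2+r^{-2}|v|^2\right)
\lesssim K\ell^2\int_{t\le\ell}|\nabla v|^2+K\int_{t>\ell}|\nabla v|^2
\le(\ell^2+K)\|v\|_a^2 .
$$

Hence $\sqrt s\,\|v'\|_m\lesssim\eta\|v\|_a$. Also $\|\phi\|_a^2\lesssim1/\ell'\lesssim\eta^2s\mu$. With (7.1), these give

$$
|a_z(\phi,v)|+|a_z(v,\phi)|\lesssim\eta\sqrt{s\mu}\,\|v\|_z,\qquad v\in V^\circ .
$$

Since $a$ and $m$ are Hermitian, $|a_z(v,v)|\ge\sin(\theta'/2)\|v\|_z^2$. So the Schur complement exists, and

$$
\Lambda(z)=a_z(\phi,\phi)+O(\eta^2s\mu)=-z\mu\,(1+O(\eta^2)).\qquad\Box
$$

**Lemma 7.3.** *For each $\epsilon\in(0,\theta_1/2)$ there are $N,s_*,C_1,c_0$ with the following property. Let $L$ be large, $0<s\le s_*$ and $\alpha\in[\epsilon,\theta_1-\epsilon]$. Then there is a coefficient on the plate, satisfying (2.1) and (3.2) with angle at most $\theta_1$, for which $Y_h(z)$ has a nonzero eigenvalue of argument $\alpha$.*

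**Proof.** *A continuous model.* Let $Q$ be the rotation by $\pi/2$. For $0\le\kappa\le\kappa_1=\tan\theta_1$, consider on the unit disc

$$
c_\kappa(u,v)=\int(I+\kappa Q)\nabla u\cdot\nabla\bar v .
$$

Take as contacts the arcs of length $\pi/N$ centred at the $N$-th roots of unity. Let $u^U\in H^1$ have contact values $U$ and satisfy $c_\kappa(u^U,v)=0$ for all $v$ vanishing on the contacts. Define the real matrix $Y_\kappa$ by $Y_\kappa U\cdot\bar V=c_\kappa(u^U,u^V)$.

This matrix is circulant and annihilates constant vectors from both sides. Its eigenvalues on the vectors of zero sum have positive real parts. They are real if $\kappa=0$.

Take $U_j=e^{2\pi ij/N}$ and $u^*=x_1+ix_2$. Modifying $u^*$ within distance $O(1/N)$ of the contacts gives a function $\tilde u$ with contact values $U$ and $|\tilde u-u^*|_{H^1}\lesssim N^{-1/2}$. The difference $w=u^U-\tilde u$ vanishes on the contacts. Integration by parts, and Friedrichs' inequality on boundary patches of size $1/N$, give

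$$
|c_\kappa(u^*,w)|\lesssim\|w\|_{L^2(\{|x|=1\})}\lesssim N^{-1/2}|w|_{H^1}.
$$

Since $c_\kappa(w,w)=-c_\kappa(\tilde u,w)$, it follows that $|w|_{H^1}\lesssim N^{-1/2}$. The eigenvalue $y$ of $Y_\kappa$ belonging to $U$ therefore satisfies

$$
Ny=c_\kappa(u^U,u^U)=2\pi(1-i\kappa)+O(N^{-1/2}).
$$

Its conjugate is also an eigenvalue. Fix $N$ so that $\arg\bar y>\theta_1-\epsilon/2$ for $\kappa=\kappa_1$. From now on constants may depend on $N$.

*Transfer to the plate.* Map the plate onto the disc by an orientation preserving bi-Lipschitz map which takes contacts to contacts. The radial extension of a suitable boundary map will do. The form $c_\kappa$ pulls back to a form with a uniformly elliptic real matrix of angle $\arctan\kappa$.

By Lemma 3.1, choose $A$, continuously in $\kappa$, so that $A_h$ is the elementwise mean of this matrix. Then (2.1) and (3.2) hold with equal weights and fixed constants. The angle is at most $\theta_1$, and $a_h=c_\kappa$ on finite element functions.

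Equal weights are quasi-monotone. So Lemma 5.1 applies with $\vartheta=0$ to the plate with Dirichlet conditions on the contacts. It gives $\beta(z)\gtrsim1$ for small $s$. Thus $Y_h(z)$ exists and is continuous in $\kappa$. It also annihilates constant vectors from both sides.

*Convergence.* Let $\eta>0$ and let $U$ be a coordinate vector. Approximate $u^U$ within $\eta$ in $H^1$ by a smooth function with the same contact values which is constant near each contact and each coarse vertex. By compactness, finitely many such functions serve all $\kappa$.

For large $L$, the interpolant $\tilde u^U$ of this function is within $2\eta$ of $u^U$. By Lemma 6.2, $\|\tilde u^U\|_m\le C_\eta$. Hence

$$
|a_z(\tilde u^U,v)|\lesssim(\eta+C_\eta\sqrt s)\|v\|_z
$$

for all finite element functions $v$ vanishing on the contacts. Since $\beta(z)\gtrsim1$, the discrete solution with contact values $U$ is within $O(\eta+C_\eta\sqrt s)$ of $\tilde u^U$ in $\|\cdot\|_z$. Testing with $\tilde u^V$ shows that $Y_h(z)\to Y_\kappa$ as $s\to0$ and $L\to\infty$, uniformly in $\kappa$.

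For small $s$ and large $L$, the eigenvalues of $Y_h(z)$ on the vectors of zero sum therefore lie in the open right half-plane. Their largest argument is continuous in $\kappa$. It is below $\epsilon$ at $\kappa=0$ and above $\theta_1-\epsilon$ at $\kappa=\kappa_1$, so it takes the value $\alpha$. $\Box$

**Proof of Theorem 4.2(a).** Fix $\epsilon<\frac12\min\{\theta',\theta_1-\theta'\}$, and let $s_*$ be small enough for both lemmas. For $z\in\Sigma$, choose all electrodes by Lemma 7.2, and the plate by Lemma 7.3 with $\alpha=\arg(-\Lambda(z))$. If $y$ is the resulting eigenvalue, then $\sigma=-\Lambda(z)/y$ is a positive number.

Multiply the coefficient of the plate by $\sigma$. This changes only the weights. The Schur complement of $a_z$ on the cell is now $\Lambda(z)I+\sigma Y_h(z)$, which is singular. Hence $z$ is an eigenvalue of the cell, and Lemma 7.1 applies. $\Box$

### 7.3 Quasi-monotone jumps

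**Proof of Theorem 4.2(b).** A cell is now a single active square in the lowest row, away from the lateral boundary and surrounded by insulators. These weights are quasi-monotone for $\varepsilon<1$.

Let $e_r,e_\varphi$ be the polar unit vectors about the upper left corner, and let $t=\log(r_*/r)$ near that corner. Let $A$ be the elementwise mean of $e_re_r^T+Ke_\varphi e_\varphi^T$, where $1\le K\le K_0$. Then $a_h=a$ and $T=S$. For $L^{-2}\le s\le s_*$, let $\mathcal N_K(s)$ be the number of eigenvalues of $a$ relative to $m$ that lie below $s$. The constants below do not depend on $K_0$.

First let $K=1$ and $R=\lfloor c/\sqrt s\rfloor$. At both upper corners $x$, impose $g_i=u(x)$ for all $i$ divisible by $R$. These are $O(L\sqrt s)$ linear conditions. Under them, Lemmas 6.1 and 6.2 give $\|u\|_m\lesssim R\|u\|_a$. For small $c$, the min-max principle yields $\mathcal N_1(s)\lesssim L\sqrt s$.

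Next let $K=K_0$ and $\ell=C_4(K_0s)^{-1/2}$. For large $K_0$ and small $s_*$ we have $1\le\ell\le L/8$. Take $u=I_hg(t)$, where $g$ is any combination of disjoint translates of a fixed smooth bump dilated to width $\ell$, supported in $L/4<t<L/2$. There $h/r\lesssim e^{-L/2}$, so the relative interpolation errors tend to zero as $L\to\infty$.

Since $g(t)$ is radial, $\|u\|_a^2\lesssim\ell^{-2}\int|g|^2dt$ for large $L$. The component of $u$ on the top edge passes from the value of $u$ to $0$ along each quarter circle, so $\|u\|_m^2\gtrsim K_0\int|g|^2dt$. For a large constant $C_4$ the Rayleigh quotient is below $s$. Hence $\mathcal N_{K_0}(s)\gtrsim L/\ell\simeq L\sqrt{K_0s}$.

If $K_0$ is a large constant, then $\mathcal N_{K_0}(s)>\mathcal N_1(s)$. The eigenvalues are continuous in $K$, so $s$ is an eigenvalue for some $K\in[1,K_0]$. Lemma 7.1 with $\theta'=0$ completes the proof. $\Box$
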